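# Robust Conjugate Duality under Block-wise Scenario Uncertainty: A Complexity Trichotomy with Application to Data Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Jeyakumar and Lee showed that primal worst equals dual best for a linearly constrained convex program whenever each constraint has its own scenario uncertainty set. In this paper we ask whether this property can be recognized when small groups of constraints share their scenarios. We consider uncertain linear systems with a robust Slater point whose constraints form independent blocks, each with at most $m$ constraints and $q$ scenarios. For every pair $(m,q)$, we determine the complexity of deciding whether robust strong duality holds for all objective functions. If $m=1$ or $q=1$, it always holds. If $m=q=2$, we characterize it by a dimension count on a few faces of a polyhedral cone. This gives a polynomial-time test, although the same question for one given objective is NP-hard. In every other case the problem is complete for $\forall\exists\mathbb R$, the second level of the real polynomial hierarchy. As an application, we obtain the same classification for maximal margin classifiers whose data points share their measurement errors.

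**Key words.** Robust optimization, conjugate duality, scenario uncertainty, Minkowski sums, computational complexity, support vector machines.

**AMS subject classification.** 90C46, 90C17, 68Q17, 52B11

## 1 Introduction

A robust solution must withstand all realizations of the data at once, whereas a dual solution is built from a single realization. The principle that primal worst equals dual best [2] says that the two optimal values nevertheless agree. Its standard forms assume that different constraints are uncertain independently of one another [2, 8, 17]. In practice, however, one measurement often enters several constraints. In this paper, we examine how much of this sharing can be allowed before the principle becomes hard to verify.

Consider the problem of minimizing a convex function $f:\mathbb R^n\to\mathbb R$ subject to uncertain linear constraints, which are divided into blocks $b=1,\dots,B$. Block $b$ has $m_b$ constraints and $q_b$ scenarios. In scenario $j$, its constraint $i$ has data $r^b_{ij}=(a^b_{ij},\beta^b_{ij})\in\mathbb R^n\times\mathbb R$. The uncertain system is

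$$\langle a_i^b(\mu),x\rangle\le\beta_i^b(\mu),\qquad \big(a_i^b(\mu),\beta_i^b(\mu)\big)=\sum_{j=1}^{q_b}\mu^b_j\,r^b_{ij},$$

where the probability vectors $\mu^1,\dots,\mu^B$ vary independently. The system has **format** $(m,q)$ if $m_b\le m$ and $q_b\le q$ for all $b$. Thus, in format $(m,2)$, each block depends on one parameter ranging over an interval.

The **robust counterpart** is

$$(RP)\qquad \inf\{f(x):\langle a^b_{ij},x\rangle\le\beta^b_{ij}\ \text{ for all } b,i,j\},$$

and the **optimistic counterpart** of the dual is

$$(ODP)\qquad \max_{\mu}\ \max_{\lambda\ge0}\ \inf_{x}\Big\{f(x)+\sum_{b,i}\lambda^b_i\big(\langle a^b_i(\mu),x\rangle-\beta^b_i(\mu)\big)\Big\}.$$

**Robust strong duality** means that the two values agree and the maximum is attained. A **robust Slater point** is a point satisfying all constraints of $(RP)$ strictly.

Li, Jeyakumar and Lee [9, Theorem 3.3] proved that robust strong duality holds under every linear perturbation exactly when a certain set is closed and convex. They verified this condition for blocks consisting of one constraint [9, Theorem 4.1]. We ask how hard the condition is to check for larger blocks. For systems with rational data and a robust Slater point, the answer is as follows.

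| Format $(m,q)$ | Does robust strong duality hold for all objectives? |
|---|---|
| $m=1$ or $q=1$ | Always, as in [9] |
| $m=q=2$ | Decidable in polynomial time (Theorem 3.2) |
| $m,q\ge2$ and $\max\{m,q\}\ge3$ | $\forall\exists\mathbb R$-complete (Theorem 4.1) |

The middle row is the least expected. There, the set in question is a Minkowski sum of arbitrarily many nonconvex cones, and membership in it is NP-hard. We show that its convexity is nevertheless decided by counting blocks on at most $2B$ faces of its convex hull. One more constraint or one more scenario per block raises the problem to its largest possible complexity.

Further characterizations of robust duality are given in [6], but they do not provide efficient tests. The complexity of solving robust linear programs is classified in [11]. The closest earlier hardness results concern other sets. Convexity is NP-hard to decide for the image of a quadratic map [12] and coNP-complete for a union of polytopes [7]. Surjectivity of a polynomial map is $\forall\exists\mathbb R$-complete [15]. As far as we know, none of these covers sums of sets of bounded size.

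We borrow two ideas. Lemma 3.1 uses the carrier argument of topological combinatorics [4], as in the topological Hall theorems [1, 10]. Lemma 4.1 uses a splitting step modelled on the reduction of satisfiability to three occurrences per variable [16].

Section 2 collects preliminaries. Section 3 treats paired constraints, and Section 4 treats larger blocks. Section 5 gives the application to data classification. A normal form used in Section 4 is proved in the appendix.

## 2 Preliminaries

We write $e_j$ for unit vectors, $\mathbf 1$ for the all-ones vector, and $e_*=(0,1)\in\mathbb R^n\times\mathbb R$. The convex hull of a set $S$ is $\operatorname{co}S$, and the convex cone it generates is $\operatorname{cone}S$. Define

$$K_b=\Big\{\sum_{i,j}\lambda_i\mu_j\,r^b_{ij}:\lambda\ge0,\ \mu\ge0\Big\},\qquad K=\mathbb R_+e_*+\sum_{b=1}^BK_b,\qquad C=\operatorname{co}K.$$

The cone $C$ is generated by $e_*$ and the vectors $r^b_{ij}$, which we call the **generators**. The next lemma is the present case of the characterization in [9].

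**Lemma 2.1.** *Suppose that $(RP)$ is feasible. Then, the following statements are equivalent:*

(1) *Robust strong duality holds for every linear $f$.*

(2) *$K$ is convex, that is, $K=C$.*

(3) *Robust strong duality holds for every convex $f:\mathbb R^n\to\mathbb R$.*

*Proof.* Let $f=\langle c,\cdot\rangle$ and $\gamma\in\mathbb R$. By the affine Farkas lemma, the value of $(RP)$ is at least $\gamma$ if and only if $(-c,-\gamma)\in C$. By definition, $(ODP)$ has a point of value at least $\gamma$ if and only if $(-c,-\gamma)\in K$. This proves (1) ⇔ (2).

Now let $f$ be convex and let $(RP)$ have finite value. By [13, Theorem 28.2], this value equals $\inf_x\{f(x)+\langle a,x\rangle-\beta\}$ for some $(a,\beta)\in C$. If $K=C$, then $(a,\beta)$ yields a point of $(ODP)$ with at least this value. Weak duality gives (3), and (3) ⇒ (1) is clear. □

If $m_b=1$ or $q_b=1$, then $K_b$ is convex. This gives the first row of the table. Note also that transposing the array $(r^b_{ij})$ changes neither $K_b$ nor $(RP)$. So the formats $(m,q)$ and $(q,m)$ are equivalent.

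Two kinds of blocks will recur.

A **quadric block** has $r_{11},r_{12},r_{21},r_{22}$ equal to $(e_1,0),(e_2,0),(e_3,0),(e_4,0)$, for four chosen coordinates. Its cone is a copy of

$$Q_0=\{y\in\mathbb R^4_+:y_1y_4=y_2y_3\}.$$

Given finite lists $S,T$ of vectors in $\mathbb R^n$, the **switch** $[S\,|\,T]$ is the block with one parameter $t\in[0,1]$ and the constraints

$$t\langle a,x\rangle\le1-t\quad(a\in S),\qquad (1-t)\langle a,x\rangle\le t\quad(a\in T).$$

Its generators are $e_*$ and the vectors $(a,0)$. The part of its cone with last coordinate zero is $(\operatorname{cone}S\cup\operatorname{cone}T)\times\{0\}$.

For a system made of such blocks, let $W\subseteq\mathbb R^n$ be the sum of the copies of $Q_0$ and the sets $\operatorname{cone}S\cup\operatorname{cone}T$. Then

$$K\cap(\mathbb R^n\times\{0\})=W\times\{0\},\qquad W\times\mathbb R_+\subseteq K\subseteq(\operatorname{co}W)\times\mathbb R_+.\tag{2.1}$$

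Hence $K$ is convex if and only if $W$ is convex.

The class $\forall\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding sentences $\forall\xi\,\exists\upsilon\,\Phi(\xi,\upsilon)$ over the reals, where $\Phi$ is quantifier-free. It contains $\Pi_2^p$ and is contained in PSPACE.

**Lemma 2.2.** (Schaefer and Štefankovič [15, Section 2.3]) *Given an integer polynomial $g$, written as a sum of monomials with exponents in unary, it is $\forall\exists\mathbb R$-complete to decide whether*

$$\forall\xi\in[-1,1]^k\ \ \exists\upsilon\in[-1,1]^{k'}:\quad g(\xi,\upsilon)=0.\tag{2.2}$$

## 3 Robust Duality for Paired Constraints

In this Section, we characterize robust strong duality in format $(2,2)$ and show that the characterization can be tested in polynomial time. Throughout, every block either is **paired**, meaning that $m_b=q_b=2$, or has $\min\{m_b,q_b\}=1$. The generators of blocks of the latter kind, together with $e_*$, are called **free**.

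The **trace** of a face $F$ of $C$ on a paired block $b$ is $\{(i,j):r^b_{ij}\in F\}$. The two **diagonals** of the block are $\{(1,1),(2,2)\}$ and $\{(1,2),(2,1)\}$.

A nonzero face $F$ is **critical** if it contains no free generator and each of its nonempty traces is a diagonal. We write $\kappa(F)$ for the number of its nonempty traces. A critical face is **minimal** if it contains no other critical face.

**Theorem 3.1.** *Suppose that every block is paired or has $\min\{m_b,q_b\}=1$, and that there is a robust Slater point. Then, the following statements are equivalent:*

(1) *Robust strong duality holds for every convex $f:\mathbb R^n\to\mathbb R$.*

(2) *$\kappa(F)\ge\dim F$ for every critical face $F$.*

(3) *$\kappa(F)\ge\dim F$ for every minimal critical face $F$.*

We first prove a covering lemma.

**Lemma 3.1.** *Under the assumptions of Theorem 3.1, let $F$ be a nonzero face of $C$. If $\kappa(G)\ge\dim G$ for every critical face $G\subseteq F$, then $F\subseteq K$.*

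*Proof.* Let $\bar x$ be a robust Slater point. The functional $\ell(a,\beta)=\beta-\langle a,\bar x\rangle$ is positive on every generator. So $P=\{z\in F:\ell(z)=1\}$ is a polytope, and its nonempty faces are the sets $P\cap G$, where $G\subseteq F$ is a nonzero face.

[**A parameter space for $K$**]. For each paired block, let $\Omega_b$ be the square of pairs $(\lambda,\mu)$ of probability vectors in $\mathbb R^2$. Map it to $K_b$ by $(\lambda,\mu)\mapsto\sum\lambda_i\mu_jr^b_{ij}$. Its four corners correspond to the indices $(i,j)$. For each free generator, take one point and map it to that generator.

Let $\Omega$ be the topological join of all these squares and points. Taking convex combinations gives a continuous map $\rho:\Omega\to K\setminus\{0\}$.

For a nonzero face $G$, let $\Omega_b(G)$ be the union of those cells of the square $\Omega_b$ whose corners all lie in the trace of $G$. Let $\Omega(G)\subseteq\Omega$ be the join of the sets $\Omega_b(G)$ and the points of the free generators in $G$. Then $\Omega(G)$ is nonempty, it increases with $G$, and $\rho(\Omega(G))\subseteq G$.

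A nonempty $\Omega_b(G)$ consists of two points if the trace is a diagonal. Otherwise it is a corner, an edge, two adjacent edges or the whole square, and so is contractible. A join with a contractible factor is contractible. Thus $\Omega(G)$ is contractible unless $G$ is critical, in which case it is a sphere of dimension $\kappa(G)-1$.

[**Covering $F$**]. We construct a continuous map $\sigma:P\to\Omega$ with $\sigma(P\cap G)\subseteq\Omega(G)$ for all nonzero faces $G\subseteq F$, by induction on $d=\dim G$.

For $d=1$, choose any point of $\Omega(G)$. For $d\ge2$, the map is already defined on the boundary of $P\cap G$, which is a $(d-2)$-sphere. Its values there lie in $\Omega(G)$, which is contractible or is a sphere of dimension at least $d-1$. So the map extends over $P\cap G$.

Now $h(z)=\rho(\sigma(z))/\ell(\rho(\sigma(z)))$ defines a continuous map $P\to P\cap K$ that sends each face of $P$ into itself. On the boundary of $P$, it is homotopic to the identity by the straight-line homotopy. Hence $h$ is onto, and so $F\subseteq K$. □

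*Proof of Theorem 3.1.* By Lemma 2.1, statement (1) means that $K=C$.

[(1) ⇒ (2)] Let $F$ be critical. If a point of $F$ is a nonnegative combination of generators, then only generators in $F$ have positive coefficients.

Consider a block with trace $\{(1,1),(2,2)\}$. Its coefficients satisfy $\lambda_1\mu_2=\lambda_2\mu_1=0$, and so at most one of $\lambda_1\mu_1$ and $\lambda_2\mu_2$ is positive. The same holds for the other diagonal. Thus $K\cap F$ is a finite union of cones, each with at most $\kappa(F)$ generators. Since $K\cap F=F$, we obtain $\dim F\le\kappa(F)$.

[(2) ⇒ (1)] Apply Lemma 3.1 with $F=C$.

[(2) ⇒ (3)] This is clear.

[(3) ⇒ (2)] Suppose that (2) fails. Among the critical faces with $\kappa(F)<\dim F$, choose $F$ minimal under inclusion. Let $G\subseteq F$ be a minimal critical face, so that $\kappa(G)\ge\dim G$ by (3).

Modify the system by declaring free all four generators of each of the $\kappa(G)$ blocks on which $G$ has a nonempty trace. That is, replace each such block by four certain constraints. This changes neither $C$ nor the robust Slater points. Let $K'$ be the cone of the modified system.

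Every critical face of the modified system is critical for the original one, with the same value of $\kappa$. The face $F$ is no longer critical, since it now contains free generators. By the choice of $F$, Lemma 3.1 applies to the modified system and gives $F\subseteq K'$.

On each modified block, the traces of $F$ and $G$ are the same diagonal. Hence every free generator in $F$ lies in $G$. As in the proof of (1) ⇒ (2), each of the other $\kappa(F)-\kappa(G)$ blocks contributes at most one generator to a point of $K'\cap F$. Therefore $F$ is a finite union of sets of dimension at most $\dim G+\kappa(F)-\kappa(G)$. It follows that

$$\dim F\le\dim G+\kappa(F)-\kappa(G)\le\kappa(F),$$

which is a contradiction. □

There may be exponentially many critical faces, but only few of them are minimal.

**Theorem 3.2.** *For systems with rational data satisfying the assumptions of Theorem 3.1, one can decide in polynomial time whether robust strong duality holds for all objectives.*

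*Proof.* The smallest face containing a set of generators with sum $s$ contains a generator $r$ if and only if $s-\varepsilon r\in C$ for some $\varepsilon>0$. So this face can be computed by linear programming.

Start from the two generators on a diagonal $D$ of a paired block, and repeat the following steps:

1. Form the smallest face containing the current generators.
2. For every generator $r^b_{ij}$ of a paired block in this face, add the opposite generator $r^b_{3-i,\,3-j}$.

After at most $4B$ rounds, we obtain the smallest face $F_D$ that contains the starting generators and is closed under taking opposites. Answer "no" if one of these at most $2B$ faces is critical and has $\kappa(F_D)<\dim F_D$. Otherwise answer "yes".

A negative answer is correct by Theorem 3.1(2). Conversely, let $F$ be a minimal critical face and let $D$ be one of its nonempty traces. Then $F_D\subseteq F$. So $F_D$ contains no free generator, and each of its traces lies in a diagonal and is closed under taking opposites. Thus $F_D$ is critical, and hence $F_D=F$. The algorithm therefore examines every minimal critical face, and a positive answer is correct by Theorem 3.1(3). □

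**Example 3.1.** *Given a graph on $\{1,\dots,n\}$ without isolated vertices, take the switch $[e_i\,|\,e_j]$ for each edge $ij$. Then $C=\mathbb R^{n+1}_+$, and the minimal critical faces correspond to the connected components. Robust strong duality holds for all objectives if and only if every component contains a cycle.*

**Example 3.2.** *Testing one objective is NP-hard in format $(2,2)$. Let $s_1,\dots,s_p$ be positive integers and let $0\le s\le\sum s_i$. Take the switches $[(e_i,s_i)\,|\,(e_i,0)]$ in $\mathbb R^{p+1}$ and the linear objective $c=-(\mathbf 1,s)$. The point $(-\mathbf 1,0)$ is a robust Slater point, and $(RP)$ has value $0$. By (2.1), robust strong duality holds for $c$ if and only if $s$ is a subset sum of the $s_i$.*

**Example 3.3.** *The Slater assumption cannot be dropped from Theorem 3.1. Take the switches $[(1,-1)\,|\,(-1,-1)]$ and $[(0,1)\,|\,(0,1)]$ in $\mathbb R^2$. The robust feasible set is $\{0\}$ and $C=\mathbb R^2\times\mathbb R_+$. The only critical face is $\mathbb R^2\times\{0\}$, and it has $\kappa=2$. Nevertheless, $(0,-1,0)\notin K$.*

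**Remark 3.1.** A square matrix $M$ with columns $M_i$ is a $Q_0$-matrix if every feasible linear complementarity problem with matrix $M$ is solvable. Equivalently, the union of its complementary cones is convex [5, Section 3.2]. This union is the set $W$ for the switches $[e_i\,|\,{-M_i}]$. So Theorem 3.2 recognizes $Q_0$-matrices in polynomial time among the rational matrices with $M^Ty<0$ for some $y>0$.

## 4 Robust Duality for Larger Blocks

In this Section, we show that every larger format makes the problem as hard as it is for unrestricted blocks.

**Theorem 4.1.** *Fix $m,q\ge2$ with $\max\{m,q\}\ge3$. For systems of format $(m,q)$ with rational data and a robust Slater point, it is $\forall\exists\mathbb R$-complete to decide whether robust strong duality holds for all objectives.*

We begin by showing that switches with three constraints can form arbitrary finite unions.

**Lemma 4.1.** *Let $R_1,\dots,R_p\subseteq\mathbb R^N_+$, $p\ge2$, be cones given by nonzero rational generators. Let $Q'$ be a sum of copies of $Q_0$ on disjoint quadruples of coordinates, and put $\Gamma=\bigcup_h(R_h+Q')$. One can construct in polynomial time a system of format $(3,2)$ with a robust Slater point such that:*

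(a) *if $\Gamma=\mathbb R^N_+$, then $K$ is convex;*

(b) *if $\Gamma$ is not convex, then $K$ is not convex.*

*Moreover, all its generators are nonnegative and have coordinate sum one.*

*Proof.* We use quadric blocks for $Q'$ and switches made of nonzero nonnegative vectors. These involve $N'$ additional coordinates. We shall arrange that the set $W$ in (2.1) satisfies

$$\Gamma\times\mathbb R^{N'}_+\subseteq W\subseteq\mathbb R^{N+N'}_+,\qquad (z,\mathbf 1)\in W\ \Rightarrow\ z\in\Gamma.\tag{4.1}$$

Then (a) and (b) follow from (2.1). The point $-\mathbf 1$ is a robust Slater point, and the vectors in the switches can be rescaled to have coordinate sum one.

[**Large switches**]. Introduce a coordinate for each unordered pair $\{h,h'\}$. For each $h$, take a switch whose left list consists of the generators of $R_h$ and whose right list consists of the vectors $e_{\{h,h'\}}$, $h'\ne h$.

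Using the left side of one switch and the right sides of all the others gives the first inclusion in (4.1). If two switches $h,h'$ use their left sides, then the coordinate $\{h,h'\}$ vanishes. This gives the implication in (4.1).

[**Splitting**]. Suppose that a switch $[S\,|\,T]$ has more than three vectors. By symmetry, assume that $S$ contains two vectors $a,a'$. Introduce a new coordinate with unit vector $u$, and replace the switch by the two switches

$$[(S\setminus\{a,a'\})\cup\{u\}\ |\ T]\qquad\text{and}\qquad[a,a'\ |\ u].$$

Using both left sides produces $\operatorname{cone}S+\mathbb R_+u$. Using both right sides produces $\operatorname{cone}T+\mathbb R_+u$.

Conversely, suppose that the two switches together produce $z+u$, where $z$ has new coordinate zero. If the first uses its left side, then $z\in\operatorname{cone}S$. If it uses its right side, then $u$ must come from the second switch, and so $z\in\operatorname{cone}T$.

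Hence (4.1) is preserved. Each step shortens a long switch by one vector, so after polynomially many steps every switch has at most three vectors. □

*Proof of Theorem 4.1.* The inclusion $C\subseteq K$ is a $\forall\exists$ sentence of polynomial size in the coefficients of the generators. By Lemma 2.1, the problem belongs to $\forall\exists\mathbb R$. By transposition, it suffices to prove hardness for format $(3,2)$.

Take a sentence (2.2) with $k\ge1$. Lemma A.1 gives rational matrices $E,A$, a vector $b_0$ and the system

$$y\in Q_0^L,\qquad Ey=x,\qquad Ay=b_0.\tag{4.2}$$

If the sentence is true, then for each $x\in[0,1]^k$ this system has a solution with $\sum y_i\le1$. If it is false, then for some $x\in(0,1)^k$ the system has no solution.

[**Coordinates**]. Let $s$ be the number of rows of $A$, and let

$$\mathbb R^D=\mathbb R^k\times(\mathbb R^s\times\mathbb R^{4L})\times(\mathbb R^s\times\mathbb R^{4L}).$$

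We call the first $k$ coordinates *inputs*, and the two remaining factors *copies*. Each copy has $s$ *linear* coordinates and $L$ *quadruples*. Within a quadruple, positions $j$ and $5-j$ are *opposite*. Let $Q$ be the set of vectors that lie in $Q_0$ on each of the $2L$ quadruples and vanish elsewhere.

Let $M$ be one plus the sum of the absolute values of all entries of $E$, $A$ and $b_0$. Let $o\in\mathbb R^D$ equal $M$ on the inputs and the linear coordinates, and $(26,5,5,26)$ on every quadruple. Write $z(x)=o+(x,0,0)$.

We construct polyhedra $P_h\subseteq\mathbb R^D_+$ with two properties:

(I) If the sentence is true, then the sets $P_h+Q$ cover $\mathbb R^D_+$.

(II) If $x\in(0,1)^k$ and (4.2) has no solution, then $z(x)$ lies in no $P_h+Q$.

[**Outer polyhedra**]. Each outer polyhedron consists of the points $\rho\in\mathbb R^D_+$ satisfying one fixed condition from the following list:

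- (O1) $\rho_j\ge o_j+1$, for a coordinate $j$.
- (O2) $\rho_j\le o_j$ for an input $j$, or $\rho_j\le o_j-1$ for a linear coordinate $j$.
- (O3) On one quadruple, $\rho_j\le25$ and $\rho_{5-j}=0$, where $j\in\{1,4\}$.
- (O4) On one quadruple, $\rho_j\le4$, $\rho_{5-j}=0$ and $\rho_1,\rho_4\ge25$, where $j\in\{2,3\}$.

To check (II), suppose that $z(x)=\rho+y$ with $x\in(0,1)^k$ and $y\in Q$. Conditions (O1) and (O2) are impossible, since $y\ge0$ and $y$ vanishes outside the quadruples. Condition (O3) would give $y_1y_4\ge26>25\ge y_2y_3$. Condition (O4) would give $y_2y_3\ge5>1\ge y_1y_4$. So (II) holds for the outer polyhedra.

Every nonnegative multiple of a unit vector of a quadruple lies in $Q$. Hence adding $Q$ removes the restriction $\rho_{5-j}=0$ in (O3) and (O4). It follows that any $z\ge0$ not covered so far has the form

$$z=z(x)+\eta,\qquad x\in(0,1)^k,\qquad\|\eta\|_\infty<1,\qquad\eta=0\text{ on the inputs}.\tag{4.3}$$

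[**Inner polyhedra**]. The idea is to use one copy to certify the size of $\eta$, and the other to solve (4.2) with an error of that size.

Fix a coordinate $j$ that is not an input, and a sign $\sigma\in\{\pm1\}$. We distinguish two cases and impose the following conditions on $\zeta\in\mathbb R^D$.

- *Case 1: $j$ is linear, or $\sigma=1$.* Require $\zeta_j=\sigma$.
- *Case 2: $j$ lies in a quadruple and $\sigma=-1$.* Let $j'$ be the opposite coordinate. Require $\zeta_j=-1$ and $\zeta_{j'}\in[-4,-2]$, and require the other two coordinates of the quadruple to lie in $[-1,1]$.

On the remaining coordinates, require $\zeta_i\ge-1$ and $\sum\zeta_i\le D$. This is a simplex containing the cube with sides $[-1,1]$. Together, these conditions define a polytope $Z_{j,\sigma}$ with $O(D)$ vertices.

Let $Y=\{y'\in\mathbb R^{4L}_+:\sum y'_i\le1\}$. Define $T_j(y')\in\mathbb R^D$ to be $Ey'$ on the inputs, $0$ on the copy containing $j$, and $(Ay'-b_0,\,-y')$ on the other copy. Put

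$$P_{j,\sigma}=o+T_j(Y)+\{\tau\zeta:0\le\tau\le1,\ \zeta\in Z_{j,\sigma}\}.$$

By the choice of $o$, this polytope lies in $\mathbb R^D_+$. It is the convex hull of polynomially many explicit rational points.

[**Proof of (I)**]. Let $z$ be as in (4.3), and let $y'\in Y$ solve (4.2) for $x$. Put $\tau=\|\eta\|_\infty$, and choose a non-input coordinate $j$ and a sign $\sigma$ with $\eta_j=\sigma\tau$.

Let $y''=0$ in Case 1 and $y''=3\tau e_{j'}$ in Case 2. Then $\eta-y''\in\tau Z_{j,\sigma}$. Let $y\in Q$ agree with $y''$ on the copy containing $j$, and equal $y'$ on the quadruples of the other copy. Then

$$z=o+T_j(y')+(\eta-y'')+y\in P_{j,\sigma}+Q.$$

[**Proof of (II)**]. Suppose that $z(x)=o+T_j(y')+\tau\zeta+y$, where $y'\in Y$, $\tau\in[0,1]$, $\zeta\in Z_{j,\sigma}$ and $y\in Q$. On the copy containing $j$, this reads $\tau\zeta+y=0$.

In Case 1, we obtain $\tau\sigma+y_j=0$. Here $y_j=0$ if $j$ is linear, and $y_j\ge0$ always, so $\tau=0$.

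In Case 2, we have $y_jy_{j'}\ge2\tau^2$, while the other two coordinates of $y$ in that quadruple lie in $[0,\tau]$. The equation of $Q_0$ again forces $\tau=0$.

The remaining coordinates now show that $y'\in Q_0^L$, $Ay'=b_0$ and $Ey'=x$. Thus (4.2) has a solution, which proves (II).

[**Conclusion**]. Each outer polyhedron is a product of points, half-lines and at most one bounded interval. So every $P_h$ is generated by polynomially many points $v$ and directions $d$. Let $R_h\subseteq\mathbb R^{1+D}_+$ be the cone generated by the corresponding vectors $(1,v)$ and $(0,d)$. Let $Q'=\{0\}\times Q$ and $\Gamma=\bigcup_h(R_h+Q')$.

The section of $\Gamma$ at first coordinate $1$ is $\bigcup_h(P_h+Q)$. Its section at first coordinate $0$ is $\mathbb R^D_+$, by (O1).

If the sentence is true, then $\Gamma=\mathbb R^{1+D}_+$ by (I). If it is false, then (II) gives a point $(1,z(x))\notin\Gamma$ with $x\in(0,1)^k$. Changing $x_1$ to $0$ or to $1$ gives points of $\Gamma$, by (O2) and (O1). So $\Gamma$ is not convex. Lemmas 4.1 and 2.1 complete the reduction. □

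**Remark 4.1.** In the systems just constructed, all generators are nonnegative and every unit vector occurs among them. Their robust feasible set is therefore simply $\{x:x\le0\}$. The whole difficulty lies in the way in which the constraints share their scenarios.

## 5 Robust Duality for Data Classification with Shared Errors

In this Section, we apply our results to maximal margin classification. Robust duality for independently perturbed data points was studied in [9, Section 6] and [14].

Let $v_i\in\mathbb R^n$ be data points with labels $w_i\in\{\pm1\}$, where both labels occur. The hard-margin support vector machine is

$$\min_{x,\alpha}\Big\{\tfrac12\|x\|_2^2:w_i(\langle x,v_i\rangle-\alpha)\ge1\text{ for all }i\Big\}.$$

This problem and its Lagrangian dual both have value $2/\delta^2$, where $\delta$ is the distance between the convex hulls of the two classes [3]. Here we read $2/0$ as $+\infty$.

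Now let the points $v_i(\mu)$ be subject to block-wise scenario uncertainty, with each block contained in one class. Define the compact sets

$$\Lambda_\pm=\bigcup_\mu\operatorname{co}\{v_i(\mu):w_i=\pm1\}.$$

The robust counterpart and the optimistic dual then have the respective values

$$\frac{2}{\operatorname{dist}(\operatorname{co}\Lambda_+,\operatorname{co}\Lambda_-)^2}\qquad\text{and}\qquad\frac{2}{\operatorname{dist}(\Lambda_+,\Lambda_-)^2}.\tag{5.1}$$

They agree when a single realization of the data set has a margin as small as the robust margin. This is so whenever $\Lambda_+$ and $\Lambda_-$ are both convex.

**Theorem 5.1.** *Let the first class be given by rational data of format $(m,q)$. The two values in (5.1) agree for every certain second class if and only if $\Lambda_+$ is convex. This property always holds if $\min\{m,q\}=1$, is decidable in polynomial time if $m=q=2$, and is $\forall\exists\mathbb R$-complete to decide in all other formats.*

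*Proof.* For a certain second class, $\Lambda_-$ is convex, so convexity of $\Lambda_+$ is sufficient. If $\Lambda_+$ is not convex, let the second class be a single point of $(\operatorname{co}\Lambda_+)\setminus\Lambda_+$. Then the first value in (5.1) is infinite and the second is finite.

Consider the system $\langle v_i(\mu),x\rangle+x_0\le0$, where $w_i=1$. It has format $(m,q)$ and the robust Slater point $(0,-1)$. Its cone $K$ equals $\big(\mathbb R_+(\Lambda_+\times\{1\})\big)\times\mathbb R_+$, which is convex exactly when $\Lambda_+$ is. This gives the three upper bounds.

For hardness, take a system constructed in the proof of Theorem 4.1. Use its uncertain vectors $(a_i^b(\mu),\beta_i^b(\mu))$, together with the certain point $e_*$, as the first class. All these points have coordinate sum one, so $\Lambda_+$ is the intersection of $K$ with the standard simplex. Hence $\Lambda_+$ is convex if and only if $K$ is convex. □

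## Appendix: A Normal Form

We record the routine translation used in Section 4.

**Lemma A.1.** *From a sentence (2.2), one can compute in polynomial time an integer $L$ and rational $E,A,b_0$ with the following properties. If the sentence is true, then (4.2) has a solution with $\sum y_i\le1$ for every $x\in[0,1]^k$. If it is false, then (4.2) has no solution for some $x\in(0,1)^k$.*

*Proof.* By a *node* we mean a variable of $g$ or a partial product arising when a monomial of $g$ is multiplied out from left to right. Each node takes values in $[-1,1]$. Write its value as $2v-1$.

Give each node a quadruple with the equations $y_1=1$ and $y_2+y_3=1$, and identify $v$ with $y_2$. On $Q_0$, these equations say exactly that $v\in[0,1]$ and $y_4=v(1-v)$.

If a node $v$ is the product of nodes $v'$ and $v''$, add a quadruple with the equations

$$y_1=1,\qquad y_2=v',\qquad y_3=v'',\qquad v=2y_4-v'-v''+1.$$

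On $Q_0$, these say that $y_4=v'v''$ and $2v-1=(2v'-1)(2v''-1)$.

The equation $g=0$ is linear in the nodes. Collect all these equations as $Ay=b_0$, and let $E$ select the nodes of $\xi$. Then (4.2) is solvable exactly when $g(2x-\mathbf 1,\upsilon)=0$ for some $\upsilon\in[-1,1]^{k'}$, and its solutions lie in $[0,1]^{4L}$. Since $Q_0$ is a cone, multiplying $E$ and $A$ by $4L$ gives the bound $\sum y_i\le1$.

Finally, by compactness, the set of $x\in[0,1]^k$ for which there is no solution is relatively open. If it is nonempty, it meets $(0,1)^k$. □
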